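# Strategies That Can Be Written Down: Deciding First-Order Definable Ability under Perfect Information or Action Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy is *temporal* if each of its actions is triggered by a past-time LTL formula or, equivalently, by a first-order formula on the history. We prove that the existence of a winning temporal strategy is decidable for finite epistemic concurrent game models and ω-regular goals in two settings: for a coalition that observes global states, and for a single agent who observes her local states and her own actions. The size of the formulas is not bounded in advance, and the opponents are unrestricted. The procedure takes doubly exponential time when the complement of the goal is given by a Büchi automaton. In particular, one can decide whether an instance of Church's synthesis problem has a solution that is first-order definable from past inputs and outputs.

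## 1 Introduction

Epistemic Strategy Logic (ESL) [2] distinguishes an agent who knows that a winning strategy exists from one who can identify it. Identifying a strategy is of most use when the strategy can also be stated, for instance as a finite list of rules of the form "if the past satisfies $\theta$, do $\sigma$". The semantics in [2] is parameterised by a recall length $\gamma\le\omega$. Finite values of $\gamma$ correspond to rules whose only temporal operator is *previous*, while $\gamma=\omega$ admits all strategies.

Between these extremes lie the strategies whose rules may also use *since*. We call them *temporal*. They can refer to events arbitrarily far back, but cannot count modulo a number. Under imperfect information this is a real restriction, even for safety goals.

In this paper we show that one can decide whether an ω-regular goal can be enforced by a temporal strategy in a finite model. This holds for the perfect-information coalition strategies of [2], which read states only. It also holds for a single imperfectly informed agent whose rules may mention her own earlier actions, and so decides whether she knows such a strategy *de re*.

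The difficulty is that an agent can store in the play information that her formulas could not otherwise retain. We separate the steps of a play into those she could have prevented and those she could not. Along the latter, she loses information at a rate described by a finite algebraic saturation. The former let her retain any finite amount of information, even when her actions are not visible in the states. A parity game combines these two facts with the liveness requirements of the goal.

**Related Work.** Büchi and Landweber [4] solved Church's problem with finite-state strategies. Rabinovich and Thomas [15] and Selivanov [16] showed that first-order goals admit first-order winning strategies, and [5] studies such transfer results for smaller classes. These theorems assume that the goal is itself definable. To our knowledge, no procedure was known that decides whether an arbitrary ω-regular game has a first-order winning strategy.

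The closest decidability result is Henckell's theorem on aperiodic pointlike sets [10], in the form of first-order separation [14]. Separation is the special case of our problem in which the opponent spells out a word and the agent makes one final decision. Our saturation adapts Henckell's. Lemma 3 follows the induction of Place and Zeitoun [14], which goes back to Wilke [18], and its property (i) is the flow condition used in [9]. The idea of repeatedly shrinking a list of candidates in Lemma 4 comes from zero-error list decoding [7].

Among logics of strategies, bounded recall is studied in [1], finite memory in [17], and rule-based strategies of bounded size in [11]. Decidable cases of ESL with perfect recall appear in [3, 12], with no definability requirement. Unification in the temporal logic of *next* [8] is a related problem in which the unknown formulas inspect a bounded window.

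**Scheme of the paper.** Section 2 recalls the models. Section 3 defines temporal strategies and the decision problem. Section 4 solves the problem, with the main result stated as Theorem 6. Section 5 lists open questions.

## 2 Epistemic Concurrent Game Models

We use the finite models of [2].

**Definition 1 (ECGM).** An *agent* $i$ has a finite set $L_i$ of local states, a finite set $Act_i$ of actions, and a protocol $Pr_i$ assigning a nonempty set of enabled actions to each local state. An *epistemic concurrent game model* consists of finitely many agents, an initial global state in $\prod_i L_i$, a valuation of atomic propositions, and a transition function $\tau$. The function $\tau$ maps a global state and an enabled joint action to a global state.

Let $S$ be the set of reachable global states. We write $s\sim_i s'$ when $s$ and $s'$ have the same $i$-component. For a coalition $A$, let $D_A(s)$ be its set of enabled actions at $s$. For $\sigma\in D_A(s)$, let $out(s,\sigma)$ be the nonempty set of successors that the other agents can then bring about.

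The *view* that agent $i$ has of a run is the word
$$(\bot,l^0)(\sigma^0,l^1)(\sigma^1,l^2)\cdots$$
over $(Act_i\cup\{\bot\})\times L_i$, where $l^t$ and $\sigma^t$ are her local state and action at time $t$.

## 3 Temporal Strategies

A deterministic automaton, possibly partial, is *counter-free* if $v\cdot u^k=v$ with $k\geq1$ implies $v\cdot u=v$. By the theorems of Schützenberger, McNaughton–Papert and Kamp (see [6]), the following are effectively equivalent for a language of finite words:

- it is *star-free*, that is, built from finite languages by Boolean operations and concatenation;
- it is definable in first-order logic with the order on positions;
- it is accepted by a finite counter-free automaton;
- it is recognised by a finite monoid whose subgroups are trivial.

For languages of nonempty words, these conditions also amount to definability by a past-time LTL formula evaluated at the last position.

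A function on words with finite range, possibly partial, is *star-free* if the preimage of each value is star-free. Such a function is computed by a counter-free automaton with outputs on its states.

**Definition 2 (Temporal Strategy).** A *global strategy* for a coalition $A$ maps each $\kappa\in S^+$ to an element of $D_A(last(\kappa))$. A *local strategy* for an agent $i$ maps each nonempty word over her alphabet of views to an action enabled at its last local state. A strategy of either kind is *temporal* if it is a star-free function.

Global strategies are the $\omega$-recall strategies of [2], and those of finite recall are temporal.

**Definition 3 (Model Checking Problem for Temporal Ability).** The input is an ECGM, a nonempty set $S_0\subseteq S$, a coalition $A$ (resp. an agent $i$), and a goal $W\subseteq S^\omega$, given by a nondeterministic Büchi automaton for its complement. The question is whether some temporal global strategy for $A$ (resp. temporal local strategy for $i$) has all its outcomes from $S_0$ in $W$.

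Taking $S_0=\{s\}$ expresses ability at $s$. Taking $S_0=\{s' : s'\sim_i s\}$ expresses *de re* knowledge of a temporal strategy, the pattern $\exists x_i K_i$ of ESL. *De dicto* knowledge is checked by treating each $s'\sim_i s$ separately.

**Example.** Agent 1 holds a bit, initially 0. At each step she either flips it or asks for its value. Agent 2 observes which of the two happened, but not the bit. She must name the bit after each question, and must wait otherwise. With perfect recall she wins.

1. If agent 2 has one waiting action, no temporal local strategy wins, since it would compute the parity of the number of flips.
2. If she has two waiting actions, she can play $wait_b$ when the bit is $b$. Her last action and last observation then determine the bit, so a temporal strategy wins.
3. If the goal also requires $wait_1$ to occur only finitely often, temporal strategies fail again. Indeed, $wait_1$ cannot occur in a reachable bottom strongly connected component of the product of the model with a winning finite-state strategy. In that component the first case applies.

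Both versions of the problem reduce to the following games.

**Definition 4 (Letter Game).** A *letter game* consists of a finite alphabet $\Sigma$, a nonempty family $Mov$ of nonempty subsets of $\Sigma$ called *moves*, and a set $Win\subseteq\Sigma^\omega$. A strategy is a function $f:\Sigma^*\to Mov$. A word *follows* $f$ if $a\in f(h)$ for each of its prefixes $ha$ with $a\in\Sigma$. The strategy is *winning* if every infinite word that follows it is in $Win$.

**Lemma 1 (Reduction).** *From an instance of Definition 3 one can construct in polynomial time a letter game and a Büchi automaton for the complement of $Win$, such that the instance is positive iff the game has a star-free winning strategy.*

*Proof.* For global strategies let $\Sigma=(S\cup\{\bot\})\times S$. The moves are $\{\bot\}\times S_0$ and the sets $\{s\}\times out(s,\sigma)$ with $\sigma\in D_A(s)$. Let $Win$ consist of the words $(\bot,s^0)(s^0,s^1)(s^1,s^2)\cdots$ with $s^0s^1\cdots\in W$. Since moves are nonempty, a winning strategy must start with $\{\bot\}\times S_0$ and then always select a move of the current state. The translations between sequences of states and sequences of consecutive pairs are first-order, so they preserve star-freeness of strategies.

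For local strategies let $\Sigma$ be the alphabet of views, with moves $\{\sigma\}\times L_i$ for $\sigma\in Act_i\cup\{\bot\}$. A word is outside $Win$ if one of the following holds:

- its first action is not $\bot$;
- the view of some finite run from $S_0$ is a prefix, and the next action is not enabled;
- it is the view of an infinite run from $S_0$ outside $W$.

A Büchi automaton checks this by guessing the run. A winning strategy prescribes enabled actions on all views that arise. Elsewhere, disabled actions can be replaced by default ones. The converse translation is immediate. ∎

## 4 Model Checking Temporal Ability

Fix a letter game and a Büchi automaton $\mathcal N$ for the complement of $Win$, with state set $Q$ and $n=|Q|$. We define a finite parity game and show that it is won exactly when a star-free winning strategy exists. By a subgroup of a semigroup we mean any subsemigroup that is a group.

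### 4.1 The Summary Game

**Matrices.** Let $M$ be the set of maps $Q\times Q\to\{0,1,2\}$, ordered entrywise. Define $(mm')(p,r)$ as the largest value of $\max(m(p,q),m'(q,r))$ over those $q$ for which both entries are nonzero, and as $0$ if there is no such $q$. Then $M$ is a monoid with monotone product. We denote its identity by $\mathbf 1$.

There is a morphism $\mu:\Sigma^*\to M$ defined as follows. The entry $\mu(u)(p,q)$ is $0$ if $\mathcal N$ has no $u$-path from $p$ to $q$. It is $2$ if some such path visits an accepting state after its start, and $1$ otherwise.

A sequence $m_1m_2\cdots\in M^\omega$ is *bad* if there are states $q_0,q_1,\dots$, with $q_0$ initial, such that $m_j(q_{j-1},q_j)$ is always nonzero and infinitely often $2$. Otherwise it is *good*. Lowering the entries of a good sequence leaves it good. Hence, for nonempty words $u_j$,
$$\text{if } \mu(u_j)\le m_j \text{ for all } j \text{ and } m_1m_2\cdots \text{ is good, then } u_1u_2\cdots\in Win. \tag{1}$$

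The bad sequences are accepted by a Büchi automaton with $2n$ states. By determinisation [13], the good ones are accepted by a deterministic parity automaton $\mathcal D$ with $2^{O(n\log n)}$ states and $O(n)$ priorities. Let $\delta$ be its transition function.

**Menus.** A *menu* is a map $\alpha:M\to2^{Mov}$ such that $k\le k'$ implies $\alpha(k')\subseteq\alpha(k)$. The matrix $k$ is to be read as an upper estimate of the effect of the play since some reference point, and $\alpha(k)$ as the moves permitted under that estimate. A letter is *forced at* $k$ if it belongs to every move in $\alpha(k)$.

**Profiles.** A *profile* is a pair $(m,U)$ with $m\in M$ and $U\subseteq M$ upward closed. Profiles form a finite monoid $\Pi$ with identity $(\mathbf 1,M)$ and product
$$(m,U)(m',U')=\bigl(mm',\ \{k\in U : km\in U'\}\bigr).$$
Order $\Pi$ componentwise, using inclusion in the second component. The product is monotone, and every nonempty set of profiles has a join.

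A menu $\alpha$ determines a morphism $\varphi_\alpha:\Sigma^*\to\Pi$ by
$$\varphi_\alpha(a)=\bigl(\mu(a),\ \{k : a\text{ is forced at }k\}\bigr).$$
Let $Sat(\alpha)$ be the least downward closed subsemigroup of $\Pi$ that contains $\varphi_\alpha(\Sigma)$ and contains the join of each of its own subgroups.

**Definition 5 (Summary Game).** A menu $\alpha$ is *admissible* at a state $d$ of $\mathcal D$ if both conditions below hold.

- **(A1)** $\alpha(\mathbf 1)\neq\emptyset$, and $\alpha(m)\ne\emptyset$ whenever $(m,U)\in Sat(\alpha)$ and $\mathbf 1\in U$.
- **(A2)** If $(m_j,U_j)\in Sat(\alpha)$ and $m_1\cdots m_{j-1}\in U_j$ for all $j\geq1$, then $\mathcal D$ accepts the sequence $m_1m_2\cdots$ from $d$.

An *exit* of $\alpha$ is a matrix $m\mu(a)$ such that $a$ belongs to some move in $\alpha(m)$.

The *summary game* starts at the initial state of $\mathcal D$. At $d$, Eve chooses a menu admissible at $d$, and loses if there is none. Adam chooses an exit $e$ of this menu, and play continues at $\delta(d,e)$. Eve wins an infinite play if its sequence of exits is good.

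### 4.2 From Temporal Strategies to the Summary Game

**Lemma 2 (Necessity).** *If the letter game has a star-free winning strategy, then Eve wins the summary game.*

*Proof.* Let $f$ be such a strategy. The finite words following $f$ form a star-free language. Choose a surjective morphism $\eta:\Sigma^*\to T$ onto a finite monoid with trivial subgroups, such that $\eta(h)$ determines $f(h)$, whether $h$ follows $f$, and whether $h$ is empty. We write $f(t)$ for the common value of $f$ on $\eta^{-1}(t)$. Call $t$ *live* if the words in $\eta^{-1}(t)$ follow $f$, and put $T^+=\eta(\Sigma^+)$.

For $g\in T$, let $m_g$ be the join of all $\mu(u)$ with $\eta(u)=g$. Each entry of $m_g$ is attained by one such word, so $m_gm_{g'}\le m_{gg'}$. Moreover,
$$\text{if } g_j\in T^+ \text{ and } g_1\cdots g_j \text{ is live for all } j, \text{ then } m_{g_1}m_{g_2}\cdots \text{ is good.} \tag{2}$$
Otherwise, take states $q_0,q_1,\dots$ witnessing badness, and words $u_j\in\eta^{-1}(g_j)$ attaining the entries $m_{g_j}(q_{j-1},q_j)$. Then $u_1u_2\cdots$ follows $f$ and is accepted by $\mathcal N$, a contradiction.

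Fix a live $t$. Call $g\in T$ a *witness* for $k\in M$ if $tg$ is live and $k\le m_g$. The identity of $T$ is a witness for $\mathbf 1$. Define
$$\alpha_t(k)=\{f(tg) : g \text{ is a witness for } k\},$$
$$U_g=\{k : tg'g\text{ is live for every witness } g' \text{ for } k\}.$$
Larger matrices have fewer witnesses. Thus $\alpha_t$ is a menu and $p_g=(m_g,U_g)$ is a profile. The definitions give
$$\text{if } g' \text{ is a witness for } k \text{ and } k\in U_g, \text{ then } g'g \text{ is a witness for } km_g. \tag{3}$$

**Claim.** Every element of $Sat(\alpha_t)$ is below some $p_g$ with $g\in T^+$.

Let $R$ be the downward closed set of profiles with this property. If $a$ is forced at $k$, then $a\in f(tg')$ for every witness $g'$ for $k$, and so $tg'\eta(a)$ is live. Hence $\varphi_{\alpha_t}(a)\le p_{\eta(a)}$. By (3) we have $p_gp_{g'}\le p_{gg'}$, so $R$ is a subsemigroup.

Let $G$ be a subgroup of $R$. The finite semigroup
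$$X=\{(x,g)\in G\times T^+ : x\le p_g\}$$
projects onto $G$. If $z$ is an idempotent in the minimal ideal of $X$, then $zXz$ is a group, and it still projects onto $G$. Its second projection is a subgroup of $T$, hence a singleton $\{g\}$. So $p_g$ is above all of $G$, and the join of $G$ is in $R$. This proves the claim.

We draw three consequences.

(a) *The menu $\alpha_t$ satisfies (A1).* We have $f(t)\in\alpha_t(\mathbf 1)$. If $(m,U)\le p_g$ and $\mathbf 1\in U$, then $g$ is a witness for $m$ by (3).

(b) *For a sequence $(m_j,U_j)$ as in (A2), there are $g_j\in T^+$ with $m_j\le m_{g_j}$ and all $tg_1\cdots g_j$ live.* Choose $g_j$ with $(m_j,U_j)\le p_{g_j}$. By (3) and induction, $g_1\cdots g_j$ is a witness for $m_1\cdots m_j$.

(c) *For every exit $e$ of $\alpha_t$ there is $g\in T^+$ with $e\le m_g$ and $tg$ live.* Write $e=m\mu(a)$, where $a\in f(tg')$ for a witness $g'$ for $m$, and take $g=g'\eta(a)$.

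Eve now plays as follows. After exits $e_1,\dots,e_r$ she keeps elements $g_1,\dots,g_r\in T^+$ such that $e_j\le m_{g_j}$ and $t=g_1\cdots g_r$ is live. She chooses $\alpha_t$. This menu is admissible at the current state by (a), (b) and (2). By (c) she can extend her list after Adam's reply. By (2), the resulting infinite sequence of exits is good. ∎

### 4.3 Counter-Free Approximation

For a subsemigroup $R$ of $\Pi$, write $R^1=R\cup\{1_\Pi\}$. Call $R$ *saturated* if, for each subgroup $G$ of $R$, there is an idempotent $J\in R$ such that
$$g\le J=gJ=Jg\quad\text{for all } g\in G.$$

The semigroup $Sat(\alpha)$ is saturated. To see this, let $x$ be the join of $G$, and let $g\in G$. The element $gx$ is above all of $gG=G$, so $x\le gx\le x^2$. The powers of $x$ therefore increase to an idempotent $J\geq x$ with $xJ=Jx=J$. Then $J=xJ\le gxJ=gJ\le xJ=J$, and symmetrically $Jg=J$.

If $R$ is saturated and $c\in R$, then the subsemigroups $R^1c$ and $cR^1$ are saturated too, because $J=Jg=gJ$.

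The next lemma gives an upper estimate that can be maintained during a play without counting.

**Lemma 3 (Approximation).** *Let $R$ be saturated, $\Gamma$ a finite alphabet, and $\varphi:\Gamma^*\to\Pi$ a morphism with $\varphi(\Gamma)\subseteq R$. There is a star-free function $\rho:\Gamma^*\to R^1$ such that:*

*(i) $\rho(\varepsilon)=1_\Pi$, and $\rho(h)\varphi(a)\le\rho(ha)$ for all $h\in\Gamma^*$ and $a\in\Gamma$;*

*(ii) every infinite word has a factorisation $z_1z_2\cdots$ into nonempty words, with elements $x_j\in R$ such that $\varphi(z_j)\le x_j$ and $\rho(z_1\cdots z_j)\le x_1\cdots x_j$ for all $j$.*

*Proof.* Note that (i) implies $\varphi(h)\le\rho(h)$. We use lexicographic induction on $(|R|,|\Gamma|)$. The empty alphabet is trivial.

In the first two cases we select a letter $a$ and a saturated proper subsemigroup $R'$ of $R$. Induction then provides $\rho_1$ for $R$ and the alphabet $\Gamma\setminus\{a\}$. It also provides $\rho_2$ for $R'$ and the alphabet $R'$, with each letter evaluated as itself. The symbols $b,b_j$ denote words without $a$.

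*Case 1: $R'=R^1\varphi(a)\ne R$ for some $a$.* For $h=b_1a\cdots b_rab$, put
$$y_j=\rho_1(b_j)\varphi(a),\qquad \rho(h)=\rho_2(y_1\cdots y_r)\,\rho_1(b),$$
where the argument of $\rho_2$ is a word of length $r$. For letters other than $a$, property (i) is inherited from $\rho_1$. For $a$, it is inherited from $\rho_2$.

*Case 2: $R'=\varphi(a)R^1\ne R$ for some $a$.* For $h=b_0ab_1\cdots ab_r$, put $y_j=\varphi(a)\rho_1(b_j)$. Let $\rho(h)=\rho_1(b_0)$ if $r=0$, and otherwise let
$$\rho(h)=\rho_1(b_0)\,\rho_2(y_1\cdots y_{r-1})\,y_r.$$
By property (i) of $\rho_2$,
$$\rho(h)\le\rho_1(b_0)\,\rho_2(y_1\cdots y_r). \tag{4}$$
This gives (i) for $a$. For the other letters it is inherited from $\rho_1$.

We check (ii) in both cases. Suppose the word has finitely many occurrences of $a$. Let $h$ be its prefix up to the last one, or $\varepsilon$ if there is none. Then $\rho(hb)=\rho(h)\rho_1(b)$ for every $b$. Apply (ii) for $\rho_1$ to the rest of the word, and replace $z_1$ and $x_1$ by $hz_1$ and $\rho(h)x_1$.

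If $a$ occurs infinitely often, apply (ii) for $\rho_2$ to $y_1y_2\cdots$, and group the blocks $b_ja$ (resp. $ab_j$) accordingly. The image of each block under $\varphi$ is below its $y_j$, which settles Case 1. In Case 2, also replace $z_1$ and $x_1$ by $b_0z_1$ and $\rho_1(b_0)x_1$, and use (4).

In both cases $\rho$ is computed by a cascade, in which each component reads the input letter and the states of the earlier components. The components are:

- the automaton for $\rho_1$, reset at every $a$;
- in Case 2, a register that stores $\rho_1(b_0)$ at the first $a$;
- the automaton for $\rho_2$, which moves only when a block is completed.

Each is counter-free, since adding letters that act as constants or as the identity preserves that property. So is the cascade: on a cycle labelled $u^k$, the first component returns after each $u$, so the next one reads a $k$-th power, and so on.

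*Case 3: $R^1c=cR^1=R$ for all $c\in\varphi(\Gamma)$.* There are $N\geq1$ and a subgroup $G$ of $R$ containing $\varphi(h)$ whenever $|h|\ge N$. This is clear if $\varphi(\Gamma)$ is a singleton. Otherwise, given $c\in\varphi(\Gamma)$, choose $c'\ne c$ in $\varphi(\Gamma)$. From $c'\in cR$ and $c\in c'R$ we get $c\in cR$, hence $cR=R$. Likewise $Rc=R$. Multiplication by $c$ on either side thus permutes $R$. So $R$ has an identity and $c$ is a unit, and we take $N=1$ and the group of units.

Let $J$ be the idempotent associated with $G$. Put $\rho(h)=\varphi(h)$ if $|h|<N$, and $\rho(h)=J$ otherwise. This function is star-free. Property (i) is clear for $|h|<N$. For $|h|\geq N$ we have $J\varphi(a)=J\varphi(h)\varphi(a)=J\varphi(ha)=J$. For (ii), use factors of length $N$ and $x_j=J$. ∎

### 4.4 Tracking the State

We now show that steps which can be prevented compensate for the inability to count.

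**Definition 6 (Machine).** A *machine* has a finite nonempty set $V$ of states, a finite alphabet $\Gamma$, and a finite nonempty set $B$ of *options*. For each $v\in V$ and $a\in\Gamma$ it specifies a set $ok(v,a)\subseteq B$. If this set is nonempty, it also specifies a transition from $v$ to a state $v\cdot a$. The transition is *forced* if $ok(v,a)=B$, and *avoidable* otherwise.

A *policy* is a map $\pi:\Gamma^*\to B$. It *allows* a word from $v$ if $\pi(h)\in ok(v\cdot h,a)$ for each prefix $ha$ of that word. It is a *tracker* from $v$ if the partial function $h\mapsto(\pi(h),v\cdot h)$, defined on the allowed words, is star-free. A machine is *trackable* if it has a tracker from every state.

**Lemma 4 (Tracking).** *A machine whose forced transitions form a counter-free automaton is trackable.*

*Proof.* All machines in this proof satisfy the hypothesis. Those with an empty alphabet are trivially trackable. For the others, let $\theta$ be the maximum of $|ok(v,a)|/|B|$.

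*Step 1: the case $\theta\le1/|V|$.* Order $B$ and $V$ linearly, and order $B\times V$ lexicographically. For each letter $a$, the set
$$\{(\beta,v) : \beta\in ok(v,a)\}$$
has at most $|B|$ elements. Let $a$ send its $j$-th element $(\beta,v)$ to $(\beta_j,v\cdot a)$, where $\beta_j$ is the $j$-th element of $B$.

This defines a partial automaton on $B\times V$ in which every word acts as a strictly increasing partial map. Such a map has no cycles other than fixed points, so the automaton is counter-free. Start it at any pair $(\beta,v)$, and always play the first component of its current state. The allowed words are exactly those on which it has a run, and its second component is the state of the machine. This is a tracker from $v$.

*Step 2: passing to blocks.* Let $\mathcal H$ be a machine, let $a\in\Gamma$, and put $\Delta=\Gamma\setminus\{a\}$. Suppose that the restriction of $\mathcal H$ to $\Delta$ is trackable. We construct a machine $\mathcal H^*$ on the same states whose trackability implies that of $\mathcal H$.

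Cut a word after every $a$ that is preceded by a letter of $\Delta$. This divides it into *blocks* from $a^*\Delta^+a$ and a remainder in $a^*\Delta^*$. Given the state at the start of a block and a pair $(\beta,\beta')\in B^2$, play within the block in four successive phases:

1. Play $\beta$ until an avoidable transition has been taken.
2. Play $\beta'$ until a second avoidable transition has been taken.
3. At each state $w$, play the least option outside $ok(w,a)$, or a fixed option if there is none. Continue until a letter of $\Delta$ has been read.
4. Follow the tracker for $\Delta$ from the state reached, until $a$ has been read.

The block may end during any phase, and it ends at the latest with phase 4. In each of phases 1–3, every transition except the one ending the phase is forced. Hence, within each phase, the state and the next option are star-free functions of the word read since the phase began. Taking finite unions of concatenations, the allowed blocks with a given end state form a star-free language. So do the allowed remainders with a given end state and next option.

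For a block $z$, let $ok^*(v,z)$ be the set of pairs in $B^2$ under which $z$ is allowed from $v$. If it is nonempty, this set has the form $O_1\times O_2$. Here $O_j$ is the $ok$-set of the $j$-th avoidable transition on the path, or $B$ if there is no such transition.

The *type* of $z$ records, for every $v$, the set $ok^*(v,z)$ and, when this set is nonempty, the state $v\cdot z$. There are finitely many types, and the blocks of each type form a star-free language. Let $\mathcal H^*$ have these types as letters and $B^2$ as options, with the recorded sets and transitions.

A transition of $\mathcal H^*$ is forced exactly when the corresponding paths of $\mathcal H$ are entirely forced. Substituting a representative block for each type shows that $\mathcal H^*$ satisfies the hypothesis of the lemma.

Given a tracker for $\mathcal H^*$, run it on the types of the completed blocks. It supplies the state and the pair of options for the current block. Cut positions and block types are first-order definable, so substituting their definitions into those of this tracker gives first-order formulas over $\Gamma$. Together with the four phases, these define a tracker for $\mathcal H$.

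*Step 3: machines without forced transitions.* If $|V|=1$, Step 1 applies. Otherwise $\theta<1$, so $\theta^{2^j}\le1/|V|$ for some $j$. Use lexicographic induction on $(j,|\Gamma|)$, with Step 1 covering $j=0$.

For $j>0$, choose any letter $a$. The restriction to $\Delta$ is trackable by induction. Every block has at least two letters, so the ratio for $\mathcal H^*$ is at most $\theta^2$. Thus $\mathcal H^*$ is trackable by induction, and Step 2 applies.

*Step 4: the general case.* Let $Z$ be the set of targets of forced transitions. Use lexicographic induction on $(|Z|,|\Gamma|)$.

Suppose that some state of $Z$ has no forced transition on some letter $a$. The restriction to $\Delta=\Gamma\setminus\{a\}$ is trackable by induction. A forced path labelled by a block has at least two transitions, so it ends with a forced $a$-transition out of $Z$. There are at most $|Z|-1$ such transitions. Hence $\mathcal H^*$ is trackable by induction, and Step 2 applies.

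Otherwise every state of $Z$ has a forced transition on every letter, and these transitions stay in $Z$. Delete all transitions with target in $Z$. The remaining machine has no forced transitions, so it is trackable by Step 3. Follow its tracker until the play is in $Z$, and then play a fixed option. From that point the state is computed by the counter-free automaton of forced transitions. This is a tracker for the original machine. ∎

### 4.5 From the Summary Game to Temporal Strategies

**Lemma 5 (Sufficiency).** *If Eve wins the summary game, then the letter game has a star-free winning strategy.*

*Proof.* Finite parity games are positionally determined [19]. So Eve has a winning strategy that chooses a fixed menu $\alpha_d$ at each state $d$ of her winning region. Apply Lemma 3 to $Sat(\alpha_d)$ and $\varphi_{\alpha_d}$. This gives a function $\rho_d$, computed by a counter-free automaton $\mathcal A_d$.

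We build a transition system on the disjoint union of the $\mathcal A_d$. It starts at the initial state $v_0$ of the automaton associated with the initial state of $\mathcal D$. A state $v$ of $\mathcal A_d$ with output $(m,U)$ *offers* the moves in $\alpha_d(m)$. For each letter $a$ belonging to some offered move:

- if $a$ is forced at $m$, take the $a$-transition of $\mathcal A_d$;
- otherwise, *restart* at the initial state of $\mathcal A_{d'}$, where $d'=\delta(d,m\mu(a))$.

In the second case $m\mu(a)$ is an exit of $\alpha_d$, so $d'$ is in Eve's winning region. We keep only the reachable states.

*Every reachable state has an output $(m,U)$ with $\mathbf 1\in U$.* This holds at the start and after each restart. Suppose it holds for $\rho_d(h)=(m,U)$, and $a$ is forced at $m$. Then $\mathbf 1$ is in the second component of $\rho_d(h)\varphi_{\alpha_d}(a)$, and hence in that of $\rho_d(ha)$ by Lemma 3(i). In particular, by (A1), every reachable state offers a move.

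*Every infinite path from $v_0$ is labelled by a word of $Win$.* Cut the label after each restart, obtaining nonempty words $u_1,u_2,\dots$ and exits $e_1,e_2,\dots$. Since $\varphi_{\alpha_d}(h)\le\rho_d(h)$, we have $\mu(u_j)\le e_j$. If there are infinitely many restarts, the exits come from a play won by Eve, and (1) applies.

Otherwise, after $r$ restarts the path stays in one automaton $\mathcal A_d$. Factorise the rest of its label as $z_1z_2\cdots$ by Lemma 3(ii), with $x_j=(m_j,U_j)\in Sat(\alpha_d)$. The second component of $\rho_d(z_1\cdots z_j)$ contains $\mathbf 1$, so that of $x_1\cdots x_j$ does too. This implies $m_1\cdots m_{j-1}\in U_j$. By (A2), the sequence $e_1\cdots e_rm_1m_2\cdots$ is good. Since $\mu(z_j)\le m_j$, (1) applies again.

Finally, turn the system into a machine. An option $\beta$ selects one offered move $\beta(v)$ at each state $v$, and
$$ok(v,a)=\{\beta : a\in\beta(v)\}.$$
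The forced transitions are exactly those that are not restarts. They form a subautomaton of the disjoint union of the $\mathcal A_d$, which is counter-free. Lemma 4 therefore gives a tracker $\pi$ from $v_0$.

Put $f(h)=\pi(h)(v_0\cdot h)$ for allowed words $h$, and give $f$ a fixed value elsewhere. Then $f$ is star-free. Every infinite word following $f$ labels a path from $v_0$, so $f$ is winning. ∎

**Theorem 6 (Decidability).** *On finite ECGMs, the model checking problem for temporal ability is decidable, both for global strategies of a coalition and for local strategies of one agent who recalls her actions. It takes doubly exponential time when the complement of the goal is given by a Büchi automaton, and triply exponential time when the goal is an LTL formula. For positive instances, formulas defining a winning strategy can be computed.*

*Proof.* By Lemmas 1, 2 and 5, it suffices to solve the summary game. We have $|M|=3^{n^2}$ and $|\Pi|\le|M|\,2^{|M|}$, and there are at most $2^{|Mov||M|}$ menus.

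For each menu, $Sat(\alpha)$ is computed by iterating its closure rules. Since it is downward closed, only the joins of maximal subgroups need to be added. This takes time polynomial in $|\Pi|$ and the size of the game, and (A1) can then be checked directly.

For (A2), form the graph with an edge from $(k,d)$ to $(km,\delta(d,m))$ whenever $(m,U)\in Sat(\alpha)$ and $k\in U$. Condition (A2) says that every infinite path from $(\mathbf 1,d)$ satisfies the parity condition. This can be checked in time polynomial in the graph.

The summary game is thus a parity game of doubly exponential size $N$ with $O(n)$ priorities. It is solved in time $N^{O(n)}$ by the recursive algorithm of [19]. Translating the negation of an LTL goal into a Büchi automaton costs one further exponential. The constructions in Lemmas 3–5 are effective, which gives the last assertion. The time bounds concern the decision, not the construction of the formulas. ∎

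**Corollary 7 (Church's Problem).** *Given an ω-regular specification over finite input and output alphabets, it is decidable whether it is realised by a strategy whose next output is first-order definable from the inputs received and the outputs already produced.*

*Proof.* Let $I$ and $O$ be the two alphabets. Use the letter game over $O\times I$ with moves $\{o\}\times I$, and apply Lemmas 2 and 5. If inputs come first in each round, insert a dummy initial output. This shift preserves both ω-regularity and first-order definability. ∎

## 5 Conclusions

We have shown that temporal ability for ω-regular goals is decidable on finite ECGMs, under perfect information and for a single agent who recalls her actions. In these settings one can determine whether an agent knows *de re* a strategy that can be stated in past-time temporal logic, and if so produce the statement.

Three questions remain open. First, our proof does not cover an imperfectly informed agent whose formulas may mention only her local states, unless her actions can be read off those states. The goal then depends on choices that the formulas cannot see. Second, we do not know whether the doubly exponential bound is optimal, or how large the defining formulas must be. Third, it would be natural to allow modular counting in the formulas, for which the saturations of [9] are a starting point.

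## References

[1] T. Ågotnes and D. Walther. A logic of strategic ability under bounded memory. *Journal of Logic, Language and Information* 18, 2009.

[2] F. Belardinelli. Reasoning about knowledge and strategies: Epistemic Strategy Logic. *SR 2014*. arXiv:1404.0837.

[3] F. Belardinelli, A. Lomuscio, A. Murano and S. Rubin. Verification of broadcasting multi-agent systems against an epistemic strategy logic. *IJCAI 2017*.

[4] J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Transactions of the AMS* 138, 1969.

[5] N. Chaturvedi, J. Olschewski and W. Thomas. Languages versus ω-languages in regular infinite games. *International Journal of Foundations of Computer Science* 23, 2012.

[6] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.

[7] P. Elias. Zero error capacity under list decoding. *IEEE Transactions on Information Theory* 34, 1988.

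[8] S. van Gool. Unification for temporal logic via duality and automata. Abstract, *TACL 2024*.

[9] S. van Gool and B. Steinberg. Pointlike sets for varieties determined by groups. *Advances in Mathematics* 348, 2019.

[10] K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *Journal of Pure and Applied Algebra* 55, 1988.

[11] W. Jamroga, V. Malvone and A. Murano. Natural strategic ability. *Artificial Intelligence* 277, 2019.

[12] B. Maubert and A. Murano. Reasoning about knowledge and strategies under hierarchical information. *KR 2018*. arXiv:1806.00028.

[13] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[14] T. Place and M. Zeitoun. Separating regular languages with first-order logic. *Logical Methods in Computer Science* 12(1), 2016.

[15] A. Rabinovich and W. Thomas. Logical refinements of Church's problem. *CSL 2007*.

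[16] V. Selivanov. Fine hierarchy of regular aperiodic ω-languages. *International Journal of Foundations of Computer Science* 19, 2008.

[17] S. Vester. Alternating-time temporal logic with finite-memory strategies. *GandALF 2013*. arXiv:1307.4476.

[18] T. Wilke. Classifying discrete temporal properties. *STACS 1999*.

[19] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
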